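\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\begin{document}

\begin{center}{\Large\bf A sharp geometric bound at the first detection\\[2pt] of a branching epidemic with bounded rates}\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Trapman and Bootsma showed that in a large $SIR$ epidemic with constant infection and detection rates, the number of infectious individuals at the first detection is geometric. We prove that this law is the worst case in a much larger class. Consider a branching epidemic started by one individual, in which individuals have independent, identically distributed, but otherwise arbitrary age-dependent rates of infection and detection, bounded by $\lambda$ and $\delta$. The number of detectable individuals at the first detection is stochastically at most geometric with parameter $\delta/(\delta+\lambda(1-\pi))$, where $\pi$ is the probability that the outbreak is never detected. This parameter does not depend on the timing of infection or detection. If the two rates follow the same profile, only the $SIR$ epidemic attains the bound.

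For $SEIR$ epidemics with independent latent and infectious periods we also count the exposed individuals. If the infectious period is new better than used, all moments of the total are at most the geometric ones. For such periods, and for phase-type periods, the total is geometric only in the exponential case. This answers a question of Trapman and Bootsma for these classes.
\end{abstract}

\section{Introduction}

\subsection{Epidemiological motivation}

An outbreak is usually noticed through a single case, and the first question is how many others there are. Trapman and Bootsma \cite{TB} answered it for an $SIR$ epidemic in a large population. In their model an individual infects others at rate $\lambda$ and is detected at rate $\delta$, from its infection until the end of an infectious period with an arbitrary law. Given that the outbreak is detected, the number of infectious individuals at that moment is geometric with parameter
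\begin{equation}\label{p}
p=\frac{\delta}{\delta+\lambda(1-\pi)},
\end{equation}
where $\pi$ is the probability that the outbreak is never detected.

Real infections have latent periods, and their infectivity changes with time and differs between individuals. For a new pathogen little of this is known at the first detection. The last section of \cite{TB} considers whether the geometric law survives when the two rates vary but stay proportional, and reports simulations which suggest that it does not. We show that it survives as an upper bound for the number of detectable individuals, with the same formula (\ref{p}), and that proportionality is not needed for this.

\subsection{The stochastic processes and the results}

We work with the branching process that describes the start of an epidemic in a large, randomly mixing population after one introduction. An individual that was infected $a$ time units ago infects others at rate $\lambda v(a)$ and is detected at rate $\delta w(a)$. The profiles $v$ and $w$ are random functions with values in $[0,1]$. They may depend on each other, and the pairs $(v,w)$ of different individuals are independent and identically distributed (i.i.d.). This allows for latent periods, incubation periods, relapses and asymptomatic carriers.

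Suppose first that $w$ takes only the values $0$ and $1$, and let $X$ be the number of individuals that are detectable at the time $D$ of the first detection. Our main result, Theorem \ref{main}, is
\[
\PP(X>k\mid D<\infty)\le(1-p)^k\qquad\mbox{for all }k\ge1 .
\]
For general $w$ the same holds if $X$ is the number of cases known after a screening with sensitivity $w$. No moment condition is needed, and the epidemic may be subcritical, critical or supercritical. The parameter $p$ depends on the profiles only through the law of $(\int v,\int w)$. In particular, adding a latent period to an $SIR$ epidemic can only make the number of infectious individuals at the first detection stochastically smaller, although it postpones the detection.

Individuals that are not detectable, such as the exposed, also matter. Theorem \ref{any} bounds the number of individuals with any given status, in a weaker order and with a different parameter. For the $SEIR$ epidemic with independent latent and infectious periods we say more. Latency lowers the mean number of exposed and infectious individuals if the infectious period is new better than used, and raises it if the period is new worse than used, strictly so unless the period is exponential (Theorem \ref{nbu}). It was asked in \cite{TB} whether this number can be geometric for a non-exponential infectious period. Theorem \ref{rigid} gives a negative answer for these two classes and for phase-type periods. For an arbitrary period it does so outside a discrete set of detection rates.

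\subsection{Earlier work}

The proof in \cite{TB} changes time to obtain an $M/G/1$ queue with processor sharing, and then applies a formula of Kitaev \cite{Kit}; see also \cite{KZB}. Lambert and Trapman \cite{LT} explained the geometric law through the contour of the transmission tree, which for constant infectivity is a L\'evy process \cite{Lam}. Lef\`evre and Picard \cite{LP} treat finite $SIR$ epidemics with detections, and \cite{Meu} considers the total number of infections. For general infectivity profiles, Czuppon et al.\ \cite{Czu} approximate the size at the first detection using the asymptotic growth of a supercritical process. We know of no earlier sharp bound that holds for all profiles.

The order in which we explore the tree is the depth-first order of Geiger and Kersting \cite{GK} and Lambert \cite{Lam}. Recognising a time derivative, as we do in Proposition \ref{core}, is also a step in \cite{LT}. What is new is that, for general profiles, their identities can be replaced by inequalities which combine without loss in the $SIR$ case. These inequalities resemble the van den Berg--Kesten and tree-graph inequalities of percolation theory \cite{BK,AN}.

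The direction of Theorem \ref{nbu} agrees with the results of Nuyens and van der Weij \cite{NW} on processor sharing with a limited number of service positions. Corollary \ref{hawkes} is related to a moment comparison of Daw and Pender \cite{DP} for Hawkes processes with an exponential kernel.

\subsection{Outline of the paper}

Section \ref{secdef} defines the model. Section \ref{secmain} states and proves the general bounds. Section \ref{secseir} treats the $SEIR$ epidemic. Two applications follow in Section \ref{secapp}, and the last section lists what remains open.

\section{Definitions and notation}\label{secdef}

A random variable is geometric with parameter $p$ if it takes the value $k\ge1$ with probability $p(1-p)^{k-1}$. A compound Poisson variable with L\'evy measure $\nu$ is a sum $\sum_{n\ge1}n\xi_n$, where the $\xi_n$ are independent Poisson variables with means $\nu(n)$. We write $x^+=\max(x,0)$ and put $0\times\infty=0$. We use Mecke's formula \cite[Chapter 4]{LaPe}: if $\Pi$ is a Poisson process with intensity measure $m$ and $h\ge0$ is measurable, then
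\[
\EE\sum_{e\in\Pi}h(e,\Pi\setminus\{e\})=\int\EE\,h(e,\Pi)\,m(de).
\]

\subsection{The branching epidemic with detections}

Let $\lambda,\delta>0$. Individuals have i.i.d.\ \emph{lives}. A life specifies two jointly measurable random functions $v,w:[0,\infty)\to[0,1]$. Given its life, an individual infects new individuals and is detected at the points of two independent Poisson processes, with rates $\lambda v(a)$ and $\delta w(a)$ at age $a$. One individual is infected at time $0$. By comparison with a Yule process, the number infected by any finite time has finite moments. Put
\[
L=\int_0^\infty v(a)\,da,\qquad K=\int_0^\infty w(a)\,da .
\]
Both may be infinite, and we assume that $\PP(K>0)>0$.

Let $D$ be the time of the first detection and let $\pi=\PP(D=\infty)<1$. By the branching property,
\begin{equation}\label{pi}
\pi=\EE\,e^{-\delta K-\lambda(1-\pi)L}.
\end{equation}
The right side is convex in $\pi$ and is less than $1$ at $\pi=1$, so the root in $[0,1]$ is unique. Define $p$ by (\ref{p}) and put
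\[
M=\frac{1-p}{p}=\frac{\lambda(1-\pi)}{\delta}.
\]
The $SIR$ epidemic is the case $v=w=\ind_{[0,L)}$.

Almost surely only finitely many individuals are infected before $D$, also when $D=\infty$, because each has the same positive chance of being detected. In the usual coupling \cite{BD}, the epidemic in a randomly mixing population of size $n$ therefore agrees with this process up to time $D$ with probability tending to $1$ as $n\to\infty$.

\subsection{What is counted}

A \emph{status} is a jointly measurable random function $\chi:[0,\infty)\to\{0,1\}$ that is part of the life, such as being exposed or being infectious. An individual of age $a$ has the status if $\chi(a)=1$. We write $Z(t)$ for the number of individuals with the status at time $t$. On $\{D<\infty\}$, let $W$ be the number of individuals with the status at time $D$, not counting the detected one.

One status plays a special role. Add to each life an independent uniform variable $\zeta$ on $(0,1)$, and call an individual of age $a$ \emph{positive} if $\zeta<w(a)$. For this status we put $X=1+W$. If $w$ takes only the values $0$ and $1$, then $X$ is the number of detectable individuals at time $D$. If moreover $w=v$, it is the number of infectious individuals.

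\section{The geometric law as an upper bound}\label{secmain}

In this section we prove the following two theorems.

\begin{theorem}\label{main}
For every law of $(v,w)$ as in Section \ref{secdef} and every $k\ge1$,
\[
\PP(X>k\mid D<\infty)\le(1-p)^k .
\]
The $SIR$ epidemic gives equality for all $k$. Conversely, if $w=v$ and equality holds for $k=1$, then almost surely $v=\ind_{[0,L)}$ almost everywhere.
\end{theorem}

\begin{theorem}\label{any}
Take any status for which $M_\infty:=\lambda\,\EE\int_0^DZ(t)\,dt$ is finite. Then for every integer $k\ge0$,
\[
\EE[(W-k)^+\mid D<\infty]\le M_\infty\Big(\frac{M_\infty}{1+M_\infty}\Big)^k .
\]
That is, $1+W$ is smaller in the increasing convex order than a geometric variable with mean $1+M_\infty$.
\end{theorem}

\subsection{Exploring the transmission tree}

Fix $t<\infty$. We list the individuals infected by time $t$ as $1,2,\dots$, starting with the initial one. When individual $i$ is listed, we reveal its infection time $T_i$, its life and its own detection times. The individuals that it infects by time $t$ become \emph{pending}, but are not revealed. The next individual to be listed is the pending one with the latest infection time. We stop when nobody is pending.

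Let $\mathcal H_i$ be the information revealed in the first $i$ steps. On $[0,t]$ define $V_1=v_1$ and
\[
V_{i+1}(r)=\begin{cases}V_i(r),&r<T_{i+1},\\ v_{i+1}(r-T_{i+1}),&r\ge T_{i+1}.\end{cases}
\]
So $V_i$ is the infectivity along the chain of transmission that leads to $i$. The essential point is that $V_i\le1$, however many individuals have been listed.

\begin{lemma}\label{explore}
Given $\mathcal H_i$, on the event that at least $i$ individuals are listed, the infection times of the pending individuals form a Poisson process on $[0,t]$ with intensity $\lambda V_i(r)\,dr$. The outbreaks that they start are independent copies of the whole process.
\end{lemma}

\begin{proof}
For $i=1$ this is the definition of the model. Given the last point $T_{i+1}$ of a Poisson process, the other points form a Poisson process on $[0,T_{i+1})$ with the same intensity. Listing individual $i+1$ adds an independent Poisson process on $(T_{i+1},t]$ with intensity $\lambda v_{i+1}(r-T_{i+1})\,dr$. Nothing has been revealed about the outbreaks started by pending individuals. The lemma follows by induction.
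\end{proof}

Fix a status, and put
\[
\nu_t(n)=\lambda\int_0^t\PP(Z(y)=n,\,D>y)\,dy\quad(n\ge1),\qquad M_t=\sum_{n\ge1}n\,\nu_t(n).
\]
Then $M_t$ increases to $M_\infty$ as $t\to\infty$. Let $Y_t$ be compound Poisson with L\'evy measure $\nu_t$, so that $\EE Y_t=M_t$. We may realise $(Y_t)$ as a process with independent increments. Hence, for Lipschitz $f$, the function $\EE f(Y_t)$ is absolutely continuous, and for almost every $t$,
\begin{equation}\label{gen}
\frac{d}{dt}\EE f(Y_t)=\lambda\sum_{j\ge1}\PP(Z(t)\ge j,\,D>t)\;\EE[f(Y_t+j)-f(Y_t+j-1)].
\end{equation}

\begin{lemma}\label{excess}
Given $\mathcal H_i$ and $D>t$, the number of individuals that are listed after $i$ and have the status at time $t$ is stochastically at most $Y_t$. Moreover, for integers $j\ge1$ and $k\ge0$,
\begin{align}
\PP(Z(t)\ge j+k,\,D>t)&\le\PP(Z(t)\ge j,\,D>t)\,\PP(Y_t\ge k),\label{one}\\
\PP(Y_t\ge j+k)&\le\PP(Y_t\ge j)\,\PP(Y_t\ge k).\label{two}
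\end{align}
\end{lemma}

\begin{proof}
Split the pending outbreaks into those with and those without a detection by time $t$. Given $\mathcal H_i$, they form two independent Poisson processes. The event $D>t$ says that the first process is empty and that none of $1,\dots,i$ is detected by time $t$. So conditioning on it does not affect the second process. The number in question is therefore compound Poisson, with L\'evy measure
\begin{equation}\label{levy}
\lambda\int_0^tV_i(t-y)\,\PP(Z(y)=n,\,D>y)\,dy\le\nu_t(n).
\end{equation}
This proves the first claim. The event that $i$ is the $j$-th listed individual with the status belongs to $\mathcal H_i$, and summing over $i$ gives (\ref{one}).

Finally, give the initial individual the special life $v\equiv1$, $w\equiv0$, $\chi\equiv0$, and leave the law of all other lives unchanged. The proof of (\ref{one}) still applies. Given that there is no detection by time $t$, the number with the status is now distributed as $Y_t$. So (\ref{one}) becomes (\ref{two}).
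\end{proof}

\subsection{The distribution of $X$}

\begin{proposition}\label{core}
For every status, every $t<\infty$ and every integer $k\ge0$,
\[
\sum_{n>k}n\,\nu_t(n)\;\le\;\EE(Y_t-k)^+\;\le\;M_t\Big(\frac{M_t}{1+M_t}\Big)^k .
\]
\end{proposition}

\begin{proof}
We have
\begin{align}
\lambda\,\EE[Z(t);\,Z(t)>k,\,D>t]&=\lambda\sum_{j\ge1}\PP(Z(t)\ge j,\,Z(t)>k,\,D>t)\nonumber\\
&\le\lambda\sum_{j\ge1}\PP(Z(t)\ge j,\,D>t)\,\PP(Y_t+j>k).\label{step}
\end{align}
Here the terms with $j\le k$ are bounded by (\ref{one}), and those with $j>k$ are equal. By (\ref{gen}), the right side is $\frac{d}{dt}\EE(Y_t-k)^+$. Integration gives the first inequality.

Put $e_k=\EE(Y_t-k)^+$. For $k\ge1$, summing (\ref{two}) over $j$ gives
\[
e_k\le M_t\,\PP(Y_t\ge k)=M_t(e_{k-1}-e_k).
\]
Since $e_0=M_t$, the second inequality follows.
\end{proof}

Now take the status ``positive''. Write $w_i(t)$ for the value at time $t$ of the detection profile of individual $i$. This individual is detected at rate $\delta w_i(t)$. Given everything except $\zeta_i$, it is positive with probability $w_i(t)$. Hence
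\begin{align*}
\PP(X=n,\,D\in dt)&=\delta\,\EE\sum_iw_i(t)\,\ind(n-1\mbox{ individuals other than $i$ are positive},\,D>t)\,dt\\
&=\delta\,n\,\PP(Z(t)=n,\,D>t)\,dt .
\end{align*}
So $n\nu_t(n)=(\lambda/\delta)\PP(X=n,\,D\le t)$, and $M_\infty=M$. Let $t\to\infty$ in Proposition \ref{core} and divide by $M$. Since $M/(1+M)=1-p$, this proves the inequality in Theorem \ref{main}.

\subsection{The case of equality}

In the $SIR$ epidemic, $V_i\equiv1$ on $[0,t]$ whenever $i$ is positive at time $t$. Then (\ref{one}), (\ref{two}) and all later steps are equalities, and we recover the theorem of \cite{TB}.

Conversely, let $w=v$ and $\PP(X>1\mid D<\infty)=1-p$. For $k=1$ the two sides of (\ref{step}) then have the same finite integral over $(0,\infty)$. So (\ref{one}) with $j=k=1$ is an equality for almost every $t$. Consequently (\ref{levy}) with $i=1$ is almost surely an equality on the event that the initial individual is positive at time $t$ and $D>t$. Given the profile $v$ of that individual, this event has probability at least $v(t)e^{-(\lambda+\delta)t}$. For the same reason, $\PP(Z(y)\ge1,\,D>y)\ge\bar v(y)e^{-(\lambda+\delta)y}$, where $\bar v(y)=\EE v(y)$. Writing $r=t-y$, we obtain
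\begin{equation}\label{zero}
\int_0^\infty\!\!\int_0^\infty(1-v(r))\,v(r+y)\,\bar v(y)\,dy\,dr=0\qquad\mbox{almost surely.}
\end{equation}

Almost surely, $v$ vanishes almost everywhere on $\{\bar v=0\}$. So (\ref{zero}) also holds with $v(y)$ in place of $\bar v(y)$. If $L>0$, then $\int v(r+y)v(y)\,dy>0$ for all small $r$, by continuity of translation in $L^1$ on bounded intervals. On $\{L>0\}$ we therefore have $v=1$ almost everywhere near $0$. It follows that $\bar v>0$ almost everywhere on some interval $(0,\varepsilon)$.

Now (\ref{zero}) shows that, for almost every $r$ with $v(r)<1$, the function $v$ vanishes almost everywhere on $(r,r+\varepsilon)$. By iteration it vanishes almost everywhere on $(r,\infty)$. Thus $v=\ind_{[0,L)}$ almost everywhere, and Theorem \ref{main} is proved.

\subsection{The distribution of $W$}

Take any status. Let $g(t)=\delta\,\EE[\sum_iw_i(t);\,D>t]$ be the density of $D$. In the exploration at time $t$, let $J_i$ be the number of individuals with the status that are listed strictly before $i$. Since $\PP(Y_t\ge k-J)=\PP(Y_t\ge k)+\sum_{j=1}^J\PP(Y_t=k-j)$ for every integer $J\ge0$, Lemma \ref{excess} gives
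\[
\frac{\PP(W\ge k,\,D\in dt)}{dt}\le g(t)\,\PP(Y_t\ge k)+\sum_{j\ge1}\PP(Y_t=k-j)\;\delta\,\EE\Big[\sum_iw_i(t)\ind(J_i\ge j);\,D>t\Big].
\]
The last sum over $i$ runs over the individuals listed after the $j$-th one with the status. Given $\mathcal H_l$ and $D>t$, the individuals listed after $l$ have expected total detection rate
\[
\lambda\int_0^tV_l(t-y)g(y)\,dy\le\lambda\,\PP(D\le t),
\]
by the same splitting as in the proof of Lemma \ref{excess}. So the right side is at most
\[
g(t)\,\PP(Y_t\ge k)+\PP(D\le t)\,\lambda\sum_{j\ge1}\PP(Y_t=k-j)\,\PP(Z(t)\ge j,\,D>t).
\]
By (\ref{gen}), this is the derivative of $\PP(D\le t)\PP(Y_t\ge k)$. Hence $\PP(W\ge k,\,D\le t)\le\PP(D\le t)\PP(Y_t\ge k)$ for all $k$, and so
\[
\EE[(W-k)^+;\,D\le t]\le\PP(D\le t)\,\EE(Y_t-k)^+ .
\]
Applying Proposition \ref{core} and letting $t\to\infty$ proves Theorem \ref{any}.

\section{A special case: the $SEIR$ epidemic}\label{secseir}

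Throughout this section $v=w=\ind_{[\Lambda,\Lambda+L)}$, where the latent period $\Lambda$ and the infectious period $L$ are independent and take values in $(0,\infty)$. Let $I(t)$ be the number of infectious individuals, and $N(t)$ the number of exposed or infectious individuals. We use the notation
\[
\bar F(x)=\PP(L>x),\qquad\beta(x)=\EE e^{-xL},\qquad\Phi=\delta+\lambda(1-\pi),\qquad s_0=\frac1{1-p}.
\]
Note that $\pi=\beta(\Phi)$, that $\Phi=\lambda s_0(1-\pi)$ and that $s_0-1=1/M$.

Theorem \ref{main} bounds $I(D)$, and Theorem \ref{any} gives a first bound for $N(D)$. The expected number infected before $D$ is $1+\lambda\EE\int_0^DI(t)\,dt=1+M=1/p$. So the status ``exposed or infectious'' has $M_\infty\le M+\lambda\EE\Lambda/p$, and $\EE[N(D)\mid D<\infty]\le(1+\lambda\EE\Lambda)/p$.

Under an ageing condition on $L$, the latent period disappears from the bound. Recall that $L$ is \emph{new better than used} (NBU) if $\bar F(x+y)\le\bar F(x)\bar F(y)$ for all $x,y\ge0$. It is \emph{new worse than used} (NWU) if the reverse inequality holds. Constant periods are NBU. Gamma and Weibull periods are NBU if the shape parameter is at least $1$, and NWU otherwise.

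\begin{theorem}\label{nbu}
If $L$ is NBU, then for all $j,k\ge1$,
\[
\EE\Big[\binom{N(D)-1}{j}\Bigm| D<\infty\Big]\le\Big(\frac{1-p}{p}\Big)^j,\qquad
\PP(N(D)>k\mid D<\infty)\le\sqrt{1+12kp}\;(1-p)^k .
\]
If $L$ is not exponential, then $\EE[N(D)\mid D<\infty]$ is strictly less than $1/p$ when $L$ is NBU, and strictly greater than $1/p$ when $L$ is NWU.
\end{theorem}

The first bound is the value of the same moment for the geometric law with parameter $p$. For exponential $L$, this is the law of $N(D)$ \cite{TB}.

\begin{theorem}\label{rigid}
Suppose that, given $D<\infty$, $N(D)$ is geometric. Then its parameter is $p$, and
\begin{equation}\label{dens}
\lim_{x\to\infty}x\beta(x)=\mu,\qquad\mbox{where }\mu=\frac{\pi\Phi}{1-\pi}.
\end{equation}
If in addition $L$ is NBU, or NWU, or has a density that is real analytic on $[0,\infty)$, then $L$ is exponential.

For an arbitrary non-exponential $L$, and fixed $\lambda$ and law of $\Lambda$, every compact subset of $(0,\infty)$ contains at most finitely many $\delta$ for which $N(D)$ is geometric given $D<\infty$.
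\end{theorem}

Phase-type laws have analytic densities. Condition (\ref{dens}) excludes every density that tends to $0$ or $\infty$ at the origin, such as the lognormal.

\subsection{A conservation law}

For $x$ with $\bar F(x)>0$, put
\[
\kappa(x)=\frac{\EE[1-e^{-\Phi(L-x)}\mid L>x]}{1-\pi},\qquad\gamma(x)=1-\kappa(x).
\]
Both functions are bounded. We have $\gamma\ge0$ if $L$ is NBU, and $\gamma\le0$ if $L$ is NWU. For $\tau\in[0,1]$ and a variable $z$, let
\[
f(x)=1+z\big((1-\tau)\kappa(x)+\tau\big)=1+z-z(1-\tau)\gamma(x).
\]
At time $t$ we give individual $l$ a weight $f_l$. The weight is $1+z$ if $l$ is exposed, $f(x)$ if $l$ is infectious and has been so for a time $x$, and $1$ if $l$ is removed. For bounded functions $\alpha,\alpha'$ of the time spent infectious, define
\[
\langle\alpha\rangle=\lambda\,\EE\int_0^D\sum_i\alpha_i\prod_{l\ne i}f_l\,dt,\qquad
\langle\alpha,\alpha'\rangle=\lambda\,\EE\int_0^D\sum_{i\ne j}\alpha_i\alpha'_j\prod_{l\ne i,j}f_l\,dt ,
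\]
where $i$ and $j$ run over the individuals that are infectious at time $t$.

Each event that is an infection or a detection is a detection with probability $\delta/(\lambda+\delta)$, independently of the past. So the number infected before $D$ has a geometrically bounded tail. Also, $\delta\,\EE\int_0^D\sum_i(\cdots)\,dt$ is an expectation at time $D$, with $i$ the detected individual. Both expressions are therefore power series in $z$ that converge absolutely for small $|z|$, and their coefficients are polynomials in $\tau$. In particular,
\begin{equation}\label{end}
\langle1\rangle=M\,\EE[(1+z)^{N(D)-1}\mid D<\infty]\qquad\mbox{for }\tau=1 .
\end{equation}

\begin{lemma}\label{cons}
For $\tau=0$ we have $\langle s_0-f\rangle=1$.
\end{lemma}

\begin{proof}
Let $R_l(t)$ be the part of the infectious period of $l$ that has not elapsed at time $t$, and put
\[
g_l=1+z\,\frac{1-e^{-\Phi R_l(t)}}{1-\pi}.
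\]
This is continuous in $t$. It has derivative $\Phi(g_l-1)-\lambda s_0z$ while $l$ is infectious, and is constant otherwise. Each infection multiplies $\prod_lg_l$ by an independent factor with mean $1+z$. So, before $D$, the process $\ind(D>t)\prod_lg_l$ has drift
\[
\sum_i\big[\Phi(g_i-1)-\lambda s_0z+(\lambda z-\delta)g_i\big]\prod_{l\ne i}g_l
=-\lambda(1-\pi+z)\sum_i(s_0-g_i)\prod_{l\ne i}g_l .
\]
Its mean is $1+z$ at time $0$. For small $|z|$ the mean tends to $\pi$ as $t\to\infty$, because on $\{D=\infty\}$ everybody is eventually removed. Hence
\[
\lambda\,\EE\int_0^D\sum_i(s_0-g_i)\prod_{l\ne i}g_l\,dt=1 .
\]
Given all transitions up to time $t$, the $R_l(t)$ are independent, and $g_l$ has mean $f_l$. So we may replace each $g_l$ by $f_l$.
\end{proof}

\subsection{The moments of $N(D)$}

Write $P\succeq0$ if the power series $P$ in $z$ has nonnegative coefficients. Put
\[
\Delta(\alpha,\alpha')=\langle\alpha\rangle\langle\alpha'\rangle-\langle\alpha,\alpha'\rangle .
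\]

\begin{lemma}\label{pair}
If $\alpha,\alpha'\ge0$, then $\Delta(\alpha,\alpha')\succeq0$. If also $\int_0^\infty\alpha(x)\bar F(x)\,dx>0$, then the constant term of $\Delta(\alpha,1)$ is strictly positive.
\end{lemma}

\begin{proof}
Let $m_\alpha(t)=\lambda\,\EE[\sum_i\alpha_i\prod_{l\ne i}f_l;\,D>t]$, so that $\langle\alpha\rangle=\int_0^\infty m_\alpha(t)\,dt$. Number the individuals by the exploration at time $t$. Lemma \ref{explore} and Mecke's formula give
\[
\EE\Big[\ind(D>t)\sum_{j>i}\alpha'_j\prod_{l>i,\,l\ne j}f_l\Bigm|\mathcal H_i\Big]
=\EE\Big[\ind(D>t)\prod_{l>i}f_l\Bigm|\mathcal H_i\Big]\int_0^tV_i(t-y)\,m_{\alpha'}(y)\,dy .
\]
So the contribution to $\langle\alpha,\alpha'\rangle$ of the pairs $i<j$ at time $t$ equals $m_\alpha(t)\int_0^tm_{\alpha'}(y)\,dy$, minus
\begin{equation}\label{deficit}
\lambda\,\EE\Big[\sum_i\alpha_i\prod_{l\ne i}f_l\int_0^t(1-V_i(t-y))\,m_{\alpha'}(y)\,dy;\;D>t\Big]\succeq0 .
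\end{equation}
The pairs $i>j$ are treated in the same way. The two main terms add up to the derivative of $\int_0^tm_\alpha\int_0^tm_{\alpha'}$, which proves the first claim.

Now take $z=0$, $\alpha'=1$ and $i=1$ in (\ref{deficit}), and let $\Lambda_1,L_1$ be the periods of the initial individual. For $\Lambda_1<t<\Lambda_1+L_1$ the inner integral is $\int_{t-\Lambda_1}^tm_1(y)\,dy$. We have $m_1(y)\ge\lambda e^{-(\lambda+\delta)y}\,\EE v(y)$, which almost surely is positive for almost every $y\in(\Lambda_1,\Lambda_1+L_1)$. So the inner integral is positive. As $D>t$ has positive probability given $\Lambda_1$ and $L_1$, the second claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{nbu}]
Define
\[
\theta(\tau)=\frac{1-\langle s_0-f\rangle}{1/M-z}.
\]
By Lemma \ref{cons}, $\theta(0)=0$. By (\ref{end}),
\begin{equation}\label{theta1}
\theta(1)=\frac{M}{1-Mz}-M\,\EE[(1+z)^{N(D)-1}\mid D<\infty].
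\end{equation}
Since $\partial f/\partial\tau=z\gamma$, the numerator of $\theta$ has derivative
\[
z\langle\gamma\rangle-z\langle\gamma,s_0-f\rangle=z\langle\gamma\rangle\big(1-\langle s_0-f\rangle\big)+z\,\Delta(\gamma,s_0-f).
\]
Substituting $s_0-f=(1/M-z)+z(1-\tau)\gamma$ in the last term, we find
\begin{equation}\label{ode}
\theta'(\tau)=z\langle\gamma\rangle\,\theta(\tau)+z\,\Delta(\gamma,1)+\frac{(1-\tau)Mz^2}{1-Mz}\,\Delta(\gamma,\gamma).
\end{equation}
Let $\gamma\ge0$. By Lemma \ref{pair} and induction on the power of $z$, equation (\ref{ode}) gives $\theta(\tau)\succeq0$ for all $\tau$. With (\ref{theta1}), this is the bound on the moments.

For $0\le j\le k$, Markov's inequality now gives
\[
\binom kj p^j(1-p)^{k-j}\;\PP(N(D)>k\mid D<\infty)\le(1-p)^k .
\]
Let $b$ be the largest of these binomial probabilities. Adding an independent uniform variable on $(0,1)$ to the binomial variable gives a density bounded by $b$, with variance at most $kp+1/12$. A density bounded by $b$ has variance at least $1/(12b^2)$. So $1/b\le\sqrt{1+12kp}$, which proves the tail bound.

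For every $L$, the coefficients of $z$ in (\ref{theta1}) and (\ref{ode}) give
\[
\EE[N(D)\mid D<\infty]=\frac1p-\frac1M\,\Delta(\gamma,1)\big|_{z=0}.
\]
Lemma \ref{pair}, applied to $\gamma$ or to $-\gamma$, gives the strict inequalities unless $\gamma\bar F=0$ almost everywhere. In that case
\[
\bar F(x)=\kappa(x)\bar F(x)=\lambda s_0\,e^{\Phi x}\int_x^\infty e^{-\Phi r}\bar F(r)\,dr
\]
for almost every $x$, and the outer terms agree for all $x$ by right continuity. Thus $\bar F'=(\Phi-\lambda s_0)\bar F$, and $L$ is exponential.
\end{proof}

\subsection{When is $N(D)$ geometric?}

We prove Theorem \ref{rigid} by continuing the generating function of $N(D)$ along the negative real axis.

\medskip\noindent\emph{Step 1: a representation.} Let $s\in[-1,0)$. Let $H(t)$ be the value of $\EE[s^{N(t)};\,D>t]$ for an outbreak whose initial individual becomes infectious at time $0$, and put $H(t)=s$ for $t<0$. Define
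\[
u(t)=\delta+\lambda-\lambda\,\EE H(t-\Lambda),\qquad U(t)=\int_0^tu(r)\,dr .
\]
The branching property gives, for $t\ge0$,
\begin{equation}\label{H}
H(t)=s\bar F(t)e^{-U(t)}+\EE[e^{U(t-L)-U(t)};\,L\le t].
\end{equation}
Put
\[
q(r,y)=s\bar F(y)e^{-U(y)}+\EE[e^{U(y-L)-U(y)};\,y-r<L\le y],\qquad0\le r<y,
\]
\[
Th(x)=\lambda\,\EE\int_{x+\Lambda}^\infty q(x+\Lambda,y)h(y)\,dy,\qquad\Psi=\sum_{n\ge0}T^n1,\qquad\phi=e^{-U}\Psi .
\]

Observe the outbreak when a given individual has been infectious for a time $x$. Weight it by $s$ for every other exposed or infectious individual, and by $0$ if there has been a detection. The individual and its descendants contribute the factor $e^{-U(x)}$. Suppose that it was infected $r=x+\Lambda$ time units ago, by somebody who became infectious $y$ time units ago. The infector and its other descendants then contribute $q(r,y)$. Applying Mecke's formula along the chain of transmission, generation $n$ contributes $e^{-U(x)}\,T^n1(x)$. Therefore
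\begin{equation}\label{AB}
A:=\int_0^\infty\phi(x)\bar F(x)\,dx=\EE\int_0^DI(t)s^{N(t)-1}dt,\qquad
B:=\EE\phi(L)=\EE\sum_ts^{N(t-)-1},
\end{equation}
where the last sum is over the removal times before $D$. The sums over generations converge absolutely, by comparison with $s=1$. Adding up the jumps of $s^{N(t)}\ind(D>t)$ gives
\begin{equation}\label{balance}
\pi-s=(1-s)B-s(\delta+\lambda-\lambda s)A .
\end{equation}
Also $\EE[s^{N(D)};\,D<\infty]=\delta sA$. So if $N(D)$ is geometric with parameter $p'$, then
\begin{equation}\label{geo}
\delta A=\frac{(1-\pi)p'}{1-(1-p')s}.
\end{equation}

\medskip\noindent\emph{Step 2: continuation to all $s<0$.} If $s\le H\le\pi$, then $u\ge\Phi$, and the right side of (\ref{H}) again lies in $[s,\pi]$. For two functions $H,\tilde H$ that give $u\ge0$, the right sides differ by at most $\lambda(|s|+1)\int_0^t|H-\tilde H|$. By Picard iteration, (\ref{H}) has a solution with values in $[s,\pi]$ for every $s<0$, and it is the only bounded solution with $u\ge0$. For this solution,
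\begin{equation}\label{qb}
|q(r,y)|\le|s|e^{-\Phi y}+\EE[e^{-\Phi L};\,L>y-r].
\end{equation}
The number $c=\lambda\EE[Le^{-\Phi L}]$ is less than $1$. Indeed, $c-1$ is the derivative at $\pi$ of the convex function $x\mapsto\beta(\delta+\lambda(1-x))-x$, which vanishes at $\pi$ and is negative at $1$.

In the supremum norm, the right side of (\ref{H}) and the operator $T$ are holomorphic functions of $(s,H)$ where $\inf\mathrm{Re}\,u>\Phi/2$. The derivative of the former with respect to $H$ is the operator
\[
Sh(t)=\lambda\int_0^tq(r,t)\,\EE[h(r-\Lambda);\,\Lambda\le r]\,dr .
\]
Choose $c'\in(c,1)$ and $x_1$ such that $c+\lambda|s|e^{-\Phi t}\max(t,1/\Phi)\le c'$ for $t\ge x_1$. Use the equivalent norms $\sup_t|h(t)|e^{-b\min(t,x_1)}$ for $S$ and $\sup_t|h(t)|e^{b\min(t,x_1)}$ for $T$. By (\ref{qb}), each operator has norm at most $c'+\lambda(|s|+1)/b$, which is less than $1$ for large $b$.

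So the series for $\Psi$ converges for every $s<0$. By the implicit function theorem, $H$ is analytic in $s$ on $(-\infty,0)$, and hence so are $\Psi$, $A=\int\phi\bar F$ and $B=\EE\phi(L)$. Thus (\ref{balance}) and (\ref{geo}) hold for all $s<0$.

\medskip\noindent\emph{Step 3: the limit $s\to-\infty$.} Put $\sigma=\lambda|s|$. From $s\le H\le\pi$ we get
\begin{equation}\label{ub}
\Phi+\sigma\,\PP(\Lambda>t)\le u(t)\le\delta+\lambda+\sigma .
\end{equation}
Substituting $a=y-L$ in the second term of $q$ gives
\[
\lambda\,\EE\int_{x+\Lambda}^\infty|q(x+\Lambda,y)|\,dy\le\EE\Big[\sigma\int_\Lambda^\infty e^{-U(y)}dy\Big]+\lambda\,\EE\int_{(x+\Lambda-L)^+}^{x+\Lambda}e^{U(a)-U(a+L)}da .
\]
By (\ref{ub}), the variable in the first expectation is bounded uniformly in $\sigma$ and tends to $0$. So the first term tends to $0$. The second term is at most $c$. It is also at most
\[
\lambda x+\lambda\,\EE\int_{(\Lambda-L)^+}^{\Lambda}e^{U(a)-U(a+L)}da=\lambda x+o(1),
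\]
by dominated convergence, because $U(a+L)-U(a)\to\infty$ whenever $\PP(\Lambda>a)>0$. Hence there is a constant $C$ such that, for large $\sigma$ and uniformly in $x$,
\[
|\Psi(x)|\le C,\qquad|\Psi(x)-1|=|T\Psi(x)|\le Cx+o(1).
\]
Combine this with (\ref{ub}) and $\PP(\Lambda>0)=1$. For every $\varepsilon\in(0,1)$ and every sufficiently small $x_0>0$ there is an $\eta>0$ such that, for large $\sigma$,
\begin{equation}\label{phi}
\begin{aligned}
(1-\varepsilon)e^{-\sigma x}\le\phi(x)&\le(1+\varepsilon)e^{-(1-\varepsilon)\sigma x}&&\mbox{for }x\le x_0,\\
|\phi(x)|&\le Ce^{-\eta\sigma-\Phi x}&&\mbox{for }x>x_0 .
\end{aligned}
\end{equation}

\medskip\noindent\emph{Step 4: conclusion.} By (\ref{phi}), $\sigma A\to1$. Comparison with (\ref{geo}) gives $p'<1$ and $Mp'/(1-p')=1$. So $p'=p$ and $A=1/(\lambda(s_0-s))$. Since $\mu=\lambda\pi s_0$, we have
\[
(1-s)\mu-s(\delta+\lambda-\lambda s)=\lambda(\pi-s)(s_0-s).
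\]
Therefore (\ref{balance}) becomes $B=\mu A$. Thus $\sigma\EE\phi(L)\to\mu$, and (\ref{dens}) follows from (\ref{phi}).

If $L$ is NBU or NWU, it is exponential by Theorem \ref{nbu}, because $N(D)$ has conditional mean $1/p$.

Next let $L$ have an analytic density $\ell$. Then $B=\mu A$ reads $\int\phi\,(\ell-\mu\bar F)\,dx=0$. If $\ell-\mu\bar F$ is not identically zero, it is asymptotic to a nonzero multiple of some $x^j$ as $x\searrow0$. By (\ref{phi}), the absolute value of the integral is then at least a constant times $\sigma^{-j-1}$ for large $\sigma$, a contradiction. So $\ell=\mu\bar F$, and $L$ is exponential.

Finally, let $L$ be any non-exponential period. By (\ref{dens}), $\mu$ is the same for all $\delta$ that give a geometric law, and for these $\delta$ we have $\beta(\Phi)=\pi=\mu/(\mu+\Phi)$. The function $\beta(x)-\mu/(\mu+x)$ is analytic on $(0,\infty)$ and not identically zero, so it has finitely many zeros in each compact set. As $\delta\le\Phi\le\delta+\lambda$, and $\delta=\Phi-\lambda(1-\beta(\Phi))$ is determined by $\Phi$, the last claim of Theorem \ref{rigid} follows.

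\section{Possible applications}\label{secapp}

\subsection{Planning when the course of the disease is unknown}

Let $w=v$. Suppose that we know only the reproduction number $R=\lambda\EE L<\infty$ and the mean cumulative detection rate per case, $\rho=\delta\EE L$. By (\ref{pi}) and Jensen's inequality, $\pi\ge e^{-\rho-R(1-\pi)}$. So $1-\pi\le x$, where $x$ is the root in $(0,1)$ of $1-x=e^{-\rho-Rx}$. Theorem \ref{main} gives
\[
\PP(X>k\mid D<\infty)\le\Big(\frac{Rx}{\rho+Rx}\Big)^k .
\]
The $SIR$ epidemic with a constant infectious period gives equality. This is therefore the best possible bound in terms of $R$ and $\rho$.

For example, let $R=1$ and $\rho=0.01$, so that $x<0.135$. With probability at least $0.95$, a detected outbreak has $X\le42$, whatever the latent period and the profile are. Ignoring recoveries, that is, replacing $\pi$ by $0$, would give $302$.

\subsection{Repeated importation and Hawkes processes}

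Let $w=v$ and $R=\lambda\EE L<1$. Suppose that there are no detections, and that new cases are imported at the points of a Poisson process on $\mathbb R$ with rate $\iota$. Let $Q$ be the number of positive individuals at time $0$. If $v$ takes only the values $0$ and $1$, this is the stationary number of infectious individuals. Let $Q^*$ be negative binomial, with $\EE s^{Q^*}=((1-R)/(1-Rs))^{\iota/\lambda}$.

\begin{corollary}\label{hawkes}
Under these assumptions, $\EE f(Q)\le\EE f(Q^*)$ for every convex $f$. Equality holds for the $SIR$ epidemic.
\end{corollary}

\begin{proof}
The proof of Proposition \ref{core} is valid for $\delta=0$, and then $M_\infty=R/(1-R)$. So the sequences $n\nu_\infty(n)$ and $R^n$, $n\ge1$, have the same sum, and each tail sum of the first is at most that of the second. In the $SIR$ case they coincide.

Let $Q_\tau$ be compound Poisson with L\'evy measure $(\iota/\lambda)((1-\tau)\nu_\infty(n)+\tau R^n/n)$. Then $Q_0$ and $Q_1$ are distributed as $Q$ and $Q^*$. For convex Lipschitz $f$,
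\[
\frac{d}{d\tau}\EE f(Q_\tau)=\frac\iota\lambda\sum_{n\ge1}\big(R^n-n\nu_\infty(n)\big)\,\frac{\EE[f(Q_\tau+n)-f(Q_\tau)]}{n}\ge0,
\]
because the last factor is bounded and nondecreasing in $n$. Monotone approximation extends the result to all convex $f$.
\end{proof}

Now let $h\ge0$ be a bounded function with $0<R=\int_0^\infty h<1$, and take $\lambda=\sup h$ and $v=h/\lambda$. The infection times $T_i$ then form the stationary linear Hawkes process with baseline $\iota$ and kernel $h$ \cite{HO}. Its intensity at time $0$ exceeds $\iota$ by $\sum_{T_i<0}h(-T_i)$, which is $\lambda$ times the conditional mean of $Q$ given the $T_i$. By Jensen's inequality,
\[
\EE\exp\Big(a\sum_{T_i<0}h(-T_i)\Big)\le\Big(\frac{1-R}{1-Re^{a\lambda}}\Big)^{\iota/\lambda}\qquad\mbox{whenever }Re^{a\lambda}<1 .
\]
The bound uses only the supremum and the integral of the kernel, and $h=\lambda\ind_{[0,R/\lambda)}$ attains it. For exponential kernels, the corresponding comparison of moments is due to Daw and Pender \cite{DP}. Exponential moments of the number of points in a set are bounded for general kernels in \cite{Leb}.

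\section{Extensions, limitations and questions}

All our results concern the branching process. We prove no bound for a population of fixed size. Depletion of susceptibles reduces the number of infections but also postpones the detection, so there is no direct comparison.

In Theorem \ref{main}, $X$ cannot be replaced by the number of all infected individuals, as the NWU part of Theorem \ref{nbu} shows. For an $SEIR$ epidemic with an NBU infectious period we have bounded all moments of $N(D)$. We do not know whether the factor $\sqrt{1+12kp}$ can be removed from the tail bound.

Theorem \ref{rigid} does not settle the $SEIR$ question of \cite{TB} in full. It leaves room for an infectious period outside the three classes named there that gives a geometric law at isolated values of $\delta$. A second question in \cite{TB} is which deterministic profiles, cut off at a random time, make the number of infected individuals geometric. Theorem \ref{any} bounds that number, and Theorem \ref{main} determines when the number found by screening is geometric with parameter $p$, but we do not classify these profiles.

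\end{document}
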